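# Merging Local Rules from Neural Networks into Decision Diagrams by Convex Rounding

Claude

*Autonomous unpublished manuscript*

**Abstract**—Local rule extraction methods such as LORE derive one rule per training sample and merge the rules into an ordered decision diagram. The exact merge can have exponential size even for a single neuron. This article asks how small the diagram can be if it must keep all $m$ rules intact but may also answer outside them.

For a network with discrete inputs and one hidden layer of $H$ logistic neurons, any $m$ valid rules extend, in every feature ordering, to a two-valued diagram of width at most $(m+1)^{2^H-1}$. The bound depends neither on the weights nor on the number of features. Similar bounds hold for step and ReLU networks.

Call a rule *solid* if it stays valid when the inputs are relaxed to continuous values, as LORE's excitation test guarantees. For solid rules and a first weight matrix of rank $h$, width $(m+1)^h$ suffices whatever the later layers compute. Solid rules also fit into a three-valued diagram that never contradicts the network and has width $m^hK^{O(h^2)}$, where $K$ is the number of inputs. Both exponents of $m$ are optimal in the worst case. Without solidity, a diagram that never contradicts the network can need $2^{\Omega(m)}$ nodes in every ordering, already for two hidden neurons. The upper bounds are polynomial for fixed $H$ or $h$.

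**Index Terms**—Feedforward neural networks, rule extraction, decision diagrams, sufficient reasons, Helly's theorem.

## I. INTRODUCTION

A trained neural network is easier to explain near one sample than on its whole input space. The LORE method of Chorowski and Zurada [1] builds on this fact. For each training sample it bounds the network's excitations to find features that already decide the class. It merges the resulting rules into an ordered decision diagram [2] with the values true, false and unknown, and then redirects the unknown edges to obtain a classifier.

The merge is the expensive step, and its worst case is exponential [1, App. B]. Its output, however, records exactly which inputs lie in some rule, and the next step discards that information. This suggests a question: *how large must a diagram be if it only has to keep the rules?* Keeping the samples alone is trivial, since one path per sample suffices, but a rule may cover exponentially many inputs. We study two versions. An *extension* may answer arbitrarily outside the rules. A *faithful merge* must, outside the rules, either repeat the network's answer or say unknown.

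Compiling the whole network would solve both versions, but it is too costly. A single neuron can require exponentially many nodes in every ordering [3]. The general upper bounds for a neuron are exponential in the number of features [4] or proportional to the magnitude of its integer weights [5]. Small approximating diagrams are known for halfspaces and for functions of a few halfspaces under product distributions [6], [7]. They may err on a small fraction of the inputs, and that fraction can include entire rules.

The closest earlier result is due to Gopalan, Klivans and Meka [8, Thm. 4.2]. They approximate a halfspace from one side, with small relative error, under any distribution generated by a narrow diagram. Applied to a mixture of the rules, their theorem yields a polynomial faithful merge for one neuron with binary inputs. Products of such diagrams handle a few step neurons, provided that the rules are certified neuron by neuron. Their construction rests on the linear order of one neuron's partial sums. It does not cover rules whose validity depends on several neurons jointly, such as exact sufficient reasons [9], nor wide layers of low rank.

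Our proposal is to replace that linear order by convexity. Each rule defines a convex set of intermediate states. We round a state to a canonical point in the intersection of the sets that contain it, and Helly's theorem shows that there are few such points. Rounding never leaves a rule's set, so repeating it does no harm. Table I summarizes the results. To our knowledge, Theorem 2 is the first polynomial bound, for a fixed number of hidden neurons, that holds for arbitrary valid rules and arbitrary real weights.

TABLE I. WORST-CASE WIDTH FOR $m$ RULES AND $K$ INPUTS

| | Extension | Faithful merge |
|---|---|---|
| Solid rules, first layer of rank $h$ | At most $(em/h)^h$ for $m\ge h$; a prescribed ordering can force $(m/2h)^h$ | At most $m^hK^{O(h^2)}$; the exponent of $m$ is optimal |
| All valid rules, one hidden layer of $H$ logistic neurons | At most $(m+1)^{2^H-1}$ | $2^{\Omega(m)}$ for $H=2$, in every ordering |

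## II. DETAILED DESCRIPTION OF THE PROPOSED METHOD

We follow the notation of [1]. The features $F_1,\dots,F_k$ are finite sets, listed in the order in which the diagram tests them. This order is arbitrary. The network receives a sample $X\in F_1\times\dots\times F_k$ in the 1-of-$N$ encoding, on $K=\sum_i|F_i|\ge2$ inputs, and assigns it a class $f(X)\in\{\mathcal F,\mathcal T\}$.

Our diagrams have levels $0,\dots,k$. Nodes on level $i-1$ test $F_i$, and nodes on level $k$ are terminal. The *width* is the largest number of nodes on one level. After reduction, a diagram of width $W$ has at most $kW+3$ nodes. We write

$$B(m,d)=\sum_{j=0}^{d}\binom mj\le (m+1)^d ,$$

and recall that $B(m,d)\le(em/d)^d$ for $m\ge d$.

### A. What a diagram has to preserve

**Definition 1.** *A rule is a nonempty product set $R=R_1\times\dots\times R_k$, with $R_i\subseteq F_i$, together with a class. It is* valid *if $f$ equals that class on $R$. A diagram* keeps *the rule if it returns that class on all of $R$.*

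*An* extension *of rules $R^1,\dots,R^m$ is a diagram with values in $\{\mathcal F,\mathcal T\}$ that keeps all of them. A* faithful merge *is a diagram $G$ with values in $\{\mathcal F,\mathcal T,\mathcal U\}$ that keeps all of them and satisfies $G(X)\in\{f(X),\mathcal U\}$ for every $X$.*

If the first weight matrix has rank $h\ge1$, factoring it gives

$$f(X)=g(s(X)),\qquad s(X)=\sum_{i=1}^k w_i(X_i)\in\mathbb R^h. \tag{1}$$

Here $g$ recovers the first layer's excitations from $s(X)$ and evaluates the rest of the network. The number $h$ is at most $K$ and at most the size of the first hidden layer. We assume nothing about $g$.

**Definition 2.** *A rule $R$ is* solid *if $g$ equals the class of $R$ on the whole convex hull $\operatorname{conv}s(R)$.*

Since $\operatorname{conv}s(R)=\sum_i\operatorname{conv}w_i(R_i)$, a rule is solid exactly when it stays valid after the code of each feature $F_i$ is replaced by any probability vector supported on $R_i$.

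Every rule that passes LORE's excitation test is solid. The test uses only the range of each first-layer excitation over the rule, and taking the convex hull does not change these ranges. (LORE may finally free one more feature by trying all its values. We count the result as one rule per value.)

### B. Rounding a state without leaving any rule

For a nonempty compact set $P\subseteq\mathbb R^d$, let $\operatorname{lexmin}P$ be its lexicographically smallest point. The following consequence of Helly's theorem is standard [10, Sec. 8.1].

**Lemma 1.** *If finitely many compact convex sets in $\mathbb R^d$ have a common point, then the lexmin of their intersection is the lexmin of the intersection of at most $d$ of them.*

*Proof:* Let $z$ be the lexmin. The set $C$ of points lexicographically smaller than $z$ is convex and nonempty. The given sets together with $C$ have empty intersection, so by Helly's theorem at most $d+1$ of them already do. This subfamily includes $C$, because all the other sets contain $z$. Its remaining members are the required sets. ■

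We state the construction for any classifier that updates a state by affine maps. Fix $z_0\in\mathbb R^d$ and an affine map $A_{i,v}$ of $\mathbb R^d$ for each $i$ and each $v\in F_i$. Put

$$s_0(X)=z_0,\qquad s_i(X)=A_{i,X_i}(s_{i-1}(X)).$$

The procedure is shown in Fig. 1. It uses one dummy node per level, which leads only to the next dummy node.

```
fun extend(R^1, ..., R^m)
  V[0] ← {z_0};  P[r,0] ← {z_0} for every r
  for i = 1, ..., k do
    for all r do
      P[r,i] ← conv{ A_{i,v}(z) : z ∈ V[i-1] ∩ P[r,i-1], v ∈ R^r_i }
    end for
    V[i] ← ∅
    for all z ∈ V[i-1] and v ∈ F_i do
      S ← { r : A_{i,v}(z) ∈ P[r,i] }
      if S is empty then
        send edge v of z to the dummy node
      else
        z' ← lexmin of the intersection of P[r,i] over r ∈ S
        add z' to V[i] and send edge v of z to z'
      end if
    end for
  end for
  give each z ∈ V[k] the class of a rule r with z ∈ P[r,k]
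  give the last dummy node either class
```

Fig. 1. Extending a set of rules by convex rounding.

**Theorem 1.** *Suppose that $\operatorname{conv}s_k(R^r)$ and $\operatorname{conv}s_k(R^{r'})$ are disjoint whenever the rules $R^r$ and $R^{r'}$ have different classes. Then Fig. 1 produces an extension of width at most $B(m,d)$.*

*Proof:* The sets $P[r,i]$ are compact and convex, and they have two properties:

- (a) $P[r,i]\subseteq\operatorname{conv}s_i(R^r)$;
- (b) if $z\in V[i-1]\cap P[r,i-1]$ and $v\in R^r_i$, then $A_{i,v}(z)\in P[r,i]$.

Property (b) holds by definition. Property (a) follows by induction, because affine maps preserve convex combinations and $R^r$ is a product set.

Each terminal in $V[k]$ lies in some $P[r,k]$. By (a) and the hypothesis, all such $r$ have the same class, so the labels are well defined.

Let $X\in R^r$. We claim that the node reached by $X$ on level $i$ lies in $V[i]\cap P[r,i]$. This is true for $i=0$. If it is true for $i-1$, then (b) puts $r$ into the set $S$ computed for the next edge, and hence $z'\in P[r,i]$. For $i=k$ the claim shows that $X$ receives the class of $R^r$.

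By Lemma 1, each point of $V[i]$, $i\ge1$, is the lexmin of an intersection of between 1 and $d$ of the sets $P[1,i],\dots,P[m,i]$. Together with the dummy node this gives at most $B(m,d)$ nodes. ■

The proof uses only compactness, convexity, (a) and (b). We may therefore also take the full hulls $P[r,i]=\operatorname{conv}s_i(R^r)$.

**Corollary 1.** *For a classifier of the form (1), any $m$ solid rules have an extension of width at most $B(m,h)$, in every ordering.*

*Proof:* Take $z_0=0$ and $A_{i,v}(z)=z+w_i(v)$. Hulls of rules with different classes are disjoint, since $g$ takes different values on them. ■

For a single neuron the width is thus at most $m+1$.

The argument also covers continuous attributes, which LORE excludes. Let $s(X)=\sum_iX_iw_i$ with real $X_i$, and let the rules be closed bounded boxes. Then $s(R)$ is convex, so every valid rule is solid. Use the full hulls. At a node $z$, the values $v$ with $z+vw_i\in P[r,i]$ form a closed interval. We obtain a diagram of width at most $B(m,h)$ in which every node splits its attribute into at most $4m+1$ intervals.

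### C. Rules that hold only on the discrete inputs

A valid rule need not be solid. The decision boundary may pass between the points of $s(R)$, and hulls of opposite classes may then overlap. We remove this obstacle by changing coordinates so that both classes become convex.

**Theorem 2.** *Any $m$ valid rules of the following networks have an extension of width at most $B(m,d)$, in every ordering and for all real weights:*

1. *one hidden layer of $H$ logistic or $\tanh$ neurons, with $d=2^H-1$;*
2. *a first hidden layer of $H$ step neurons, followed by any function of their outputs, with $d=2^H-1$;*
3. *a ReLU network of any depth with $H$ hidden neurons in total, with $d=2^{H+1}-1$.*

*In cases 1 and 3 the class is $\mathcal T$ when the output neuron's excitation is nonnegative.*

*Proof:* Call a function *additive* if it has the form $\sum_i\alpha_i(X_i)$. Every affine function of the encoded input is additive. Suppose that there are additive functions $\alpha^0,\dots,\alpha^d$ and real numbers $c_0,\dots,c_d$ such that

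$$f(X)=\mathcal T\iff\sum_{l=0}^{d}c_l\exp\alpha^l(X)\ge0. \tag{2}$$

Start from $z_0=(1,\dots,1)\in\mathbb R^d$, and let $A_{i,v}$ multiply coordinate $l$ by $\exp(\alpha^l_i(v)-\alpha^0_i(v))$. Coordinate $l$ of $s_k(X)$ is then $\exp(\alpha^l(X)-\alpha^0(X))$.

By (2), the class is $\mathcal T$ exactly when $s_k(X)$ lies in the set $\{z: c_0+\sum_{l\ge1}c_lz_l\ge0\}$. This set and its complement are both convex. So the hull of each valid rule lies on the side of its class, and Theorem 1 applies. It remains to obtain (2) in each case.

*Case 1.* We use the device of exponentiating the weights, as in [11]. Let $\sigma(u)=1/(1+e^{-u})$. Since $\tanh u=2\sigma(2u)-1$, it suffices to treat logistic neurons, with excitations $u_1,\dots,u_H$. Multiply the output excitation $a_0+\sum_ja_j\sigma(u_j)$ by the positive number $\prod_j(1+e^{-u_j})$ and expand. The result is a linear combination of the $2^H$ functions $\exp(-\sum_{j\in J}u_j)$, $J\subseteq\{1,\dots,H\}$.

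*Case 2.* There are finitely many inputs. We can therefore shift the biases, without changing which neurons fire, so that $|u_j|\ge\gamma>0$ on every input. Let $c_J=1$ if the class is $\mathcal T$ when exactly the neurons in $J$ fire, and $c_J=-1$ otherwise. Consider

$$\sum_Jc_J\exp\Big(\beta\sum_{j\in J}u_j\Big).$$

The exponent belonging to the actual firing set exceeds every other by at least $\beta\gamma$. If $e^{\beta\gamma}>2^H$, this term determines the sign.

*Case 3.* We use the familiar decomposition of ReLU networks into convex parts [12]. The activation patterns divide $\mathbb R^K$ into at most $2^H$ convex regions. By induction, every excitation is a difference $p-p'$ of convex functions that are affine on each region. Indeed, affine combinations preserve this form, and

$$\max(p-p',0)=\max(p,p')-p',$$

where $\max(p,p')$ coincides on each region with $p$ or with $p'$.

A convex function that is affine on each region is the maximum of its affine pieces on the full-dimensional regions. So the output excitation is $\max_ap_a-\max_bp'_b$, with at most $2^H$ affine functions in each maximum. Shift the output bias, without changing any class, so that this excitation has absolute value at least $\gamma>0$ on every input. If $e^{\beta\gamma}>2^H$, it has the same sign as $\sum_ae^{\beta p_a}-\sum_be^{\beta p'_b}$, which has at most $2^{H+1}$ terms. ■

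### D. Keeping the value Unknown

Outside the rules, the diagram of Fig. 1 may contradict the network. A faithful merge must know when the accumulated rounding error is too large to answer. Inputs on the boundary of a rule's hull tolerate no error in some directions, so one global precision is not enough.

**Theorem 3.** *For a classifier of the form (1), any $m\ge1$ solid rules have a faithful merge of width at most $m^hK^{O(h^2)}$, in every ordering. The implied constant is absolute.*

*Proof:* Let $s_i(X)=\sum_{j\le i}w_j(X_j)$. A node will store a rounded value of $s_i(X)$ and a bound on the rounding error. The proof has five steps.

*1) Common normals:* Let $E$ consist of the $h$ unit vectors and one difference $w_i(v)-w_i(v')$ for each unordered pair of values of the same feature. Then $|E|\le K^2$. For each linearly independent set of $h-1$ vectors in $E$, choose a nonzero linear form vanishing on it. Let $\Phi$ consist of these forms and their negatives, so that $|\Phi|\le2K^{2h-2}$.

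Put $Z_r=\operatorname{conv}s(R^r)$. We claim that

$$Z_r=\{z:\ \varphi(z)\ge\min\nolimits_{Z_r}\varphi\ \text{ for all }\varphi\in\Phi\}. \tag{3}$$

For $\epsilon>0$, the polytope $Z_r+[-\epsilon,\epsilon]^h$ is full-dimensional. Each of its facets is a Minkowski sum of faces of the sets $\operatorname{conv}w_i(R^r_i)$ and of the cube. The directions of a facet are thus spanned by vectors in $E$, and its inner normal is a positive multiple of a form in $\Phi$. A point in the right side of (3) therefore lies in this polytope for every $\epsilon>0$, and so in $Z_r$. The other inclusion is clear.

Choose $\eta>0$ smaller than every positive number of the form $\min_{Z_r}\varphi-\varphi(s(X))$. There are finitely many such numbers. By (3) and solidity,

$$\varphi(s(X))\ge\min\nolimits_{Z_r}\varphi-\eta\ \text{ for all }\varphi\in\Phi\quad\Longrightarrow\quad f(X)\text{ is the class of }R^r. \tag{4}$$

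*2) Scales:* A *scale* of $\varphi$ is either $\eta$ or a positive number of the form $\varphi(w_i(v))-\varphi(w_i(v'))$. Each $\varphi$ has at most $K^2$ scales. For each scale $c$, call $\psi=(4k/c)\varphi$ a *probe* of $\varphi$. Probes are indexed by the pairs $(\varphi,c)$ and form a family $\Psi$ with $|\Psi|\le2K^{2h}$. Define

$$a_{r,\psi,i}=\sum_{j\le i}\min_{v\in R^r_j}\psi(w_j(v))-\frac{4k\eta}{c}.$$

Let $X\in R^r$ and $\varphi\in\Phi$. Let $c$ be the largest of $\eta$ and the $k$ nonnegative numbers $\varphi(w_j(X_j))-\min_{v\in R^r_j}\varphi(w_j(v))$. This is a scale, and we call its probe the *matching probe* for $X$, $r$ and $\varphi$.

For the matching probe, $\psi(s_i(X))-a_{r,\psi,i}$ is a sum of $i+1$ terms in $[0,4k]$. When $i=k$, one of the terms equals $4k$. Hence

$$0\le\psi(s_i(X))-a_{r,\psi,i}\le8k^2,\qquad\psi(s(X))-a_{r,\psi,k}\ge4k. \tag{5}$$

*3) Rounding the position:* The *type* of a point $z$ on level $i$ is the list of signs, in $\{-,0,+\}$, of $\psi(z)-a_{r,\psi,i}-t$. The list ranges over all rules $r$, all probes $\psi$, and all integers $t$ with $|t|\le9k^2$. Fix one representative point for each type on each level.

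Start at $z_0=0$. On reading $X_i$, form $y_i=z_{i-1}+w_i(X_i)$, let $z_i$ be the representative of its type, and put $\delta_i=y_i-z_i$. Then

$$s_i(X)=z_i+\sum_{j\le i}\delta_j .$$

A matching probe satisfies $|\psi(\delta_i)|\le1$ for all $i$. Indeed, suppose this holds before step $i$. Then (5) places $\psi(y_i)-a_{r,\psi,i}$ in $[-k,8k^2+k]\subseteq[-9k^2,9k^2]$. In this range, equality of types forces $\psi(y_i)$ and $\psi(z_i)$ to differ by at most 1. Using (5) once more, a matching probe satisfies

$$\psi(z_k)-a_{r,\psi,k}\ge3k. \tag{6}$$

*4) Recording the error:* Storing one error bound per probe would take too many nodes. Instead we store a function $q_i$ on the space of linear forms, which is a quadratic form on some subspace and is $+\infty$ outside it. Start with $q_0=0$ everywhere. In step $i$, let

$$q'(\psi)=q_{i-1}(\psi)+\psi(\delta_i)^2,\qquad\Psi_i=\{\psi\in\Psi: q'(\psi)\le2k\}.$$

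On the span of $\Psi_i$, the function $q'$ is a finite quadratic form.

Choose from $\Psi_i$ a basis of this span with the largest absolute determinant, that is, a barycentric spanner [13]. By Cramer's rule, every member of $\Psi_i$ has coordinates in $[-1,1]$ in this basis. Let $\Gamma$ be the matrix of $q'$ in this basis. Round its entries symmetrically to nearest multiples of $1/h^2$, add $I/(2h)$, and call the result $\tilde\Gamma$. The rounding error has operator norm at most $1/(2h)$, so

$$0\preceq\tilde\Gamma-\Gamma\preceq I/h .$$

Let $q_i$ be given by $\tilde\Gamma$ on the span, and by $+\infty$ elsewhere.

We have $q_i\ge q'$ everywhere. On $\Psi_i$ we also have $q_i\le q'+1$, since coordinate vectors of its members have squared length at most $h$. Induction now gives, for $i\le k$,

$$q_i(\psi)\ge\sum_{j\le i}\psi(\delta_j)^2\quad\text{for every linear form }\psi, \tag{7}$$

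$$q_i(\psi)\le2i\quad\text{for every probe with }|\psi(\delta_j)|\le1\text{ for all }j\le i. \tag{8}$$

For (8), note that $q'(\psi)\le2i-1$, so $\psi$ belongs to $\Psi_i$.

*5) The diagram:* The nodes on level $i$ are the reachable pairs $(z_i,q_i)$. With ties broken in a fixed way, each pair is determined by the previous pair and $X_i$.

A terminal $(z,q)$ *confirms* rule $r$ if every $\varphi\in\Phi$ has a probe $\psi$ with

$$q(\psi)\le2k\qquad\text{and}\qquad\psi(z)-a_{r,\psi,k}\ge2k.$$

Label a terminal with the class of a confirmed rule, or with $\mathcal U$ if there is none.

Suppose that $X$ reaches a terminal confirming $r$. For each of the probes in the confirmation, (7) and the Cauchy–Schwarz inequality give $|\psi(\sum_j\delta_j)|\le\sqrt{2k^2}<2k$. So $\psi(s(X))\ge a_{r,\psi,k}$, and by (4) the class of $R^r$ is $f(X)$. The diagram therefore never contradicts $f$.

Conversely, if $X\in R^r$, the matching probes confirm $r$ by (6) and (8). The diagram therefore keeps every rule.

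It remains to count nodes. Types are sign vectors of at most $M=m|\Psi|(18k^2+1)$ affine functions on $\mathbb R^h$. By the standard bound on the faces of a hyperplane arrangement [10, Sec. 6.1], there are at most $\sum_{j\le h}2^j\binom Mj\le(2M+1)^h$ of them.

By (7), $\Gamma$ is positive semidefinite. Its diagonal entries are at most $2k$, so all its entries lie in $[-2k,2k]$. Hence $q_i$ takes at most $(|\Psi|+1)^h(4kh^2+1)^{h^2}$ values. Since $h,k\le K$, the product of the two counts is $m^hK^{O(h^2)}$. ■

## III. WORST-CASE RESULTS

We now show which features of the bounds are unavoidable. All arguments compare assignments to the first $i$ features of the ordering. If a diagram gives two such assignments different values under a common completion, they lead to different nodes.

The first two examples use $h$ hidden step neurons with integer excitations and an *or* output. Shifting the thresholds by $1/2$ and scaling turns them into logistic networks with the same classes, in which the same rules pass LORE's test.

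**Theorem 4.** *For all $h,n\ge1$ there are a network with $h$ hidden neurons, $m=2hn$ rules passing LORE's test, and an ordering in which every diagram keeping the rules has at least $(m/2h+1)^h$ nodes.*

*Proof:* Take $h$ blocks of $n$ binary features, followed by one feature with values $(j,t)$, where $1\le j\le h$ and $1\le t\le n$. Let $a_j$ count the ones in block $j$. Neuron $j$ has excitation $a_j-t$ if the last feature is $(j,t)$ for some $t$, and $a_j-n-1$ otherwise. It fires when its excitation is nonnegative.

For each $(j,t)$ take two rules, both fixing the last feature to $(j,t)$. The first sets bits $1,\dots,t$ of block $j$ to one and has class $\mathcal T$. The second sets bits $t,\dots,n$ of block $j$ to zero and has class $\mathcal F$. In the first rule neuron $j$ always fires, and in the second no neuron ever does, so both pass the test.

Consider the $(n+1)^h$ assignments in which each block $j$ consists of $a_j$ ones followed by zeros. Given two of them, name them so that $a_j>a'_j$ for some $j$. The completion $(j,a_j)$ puts one into a rule of class $\mathcal T$ and the other into a rule of class $\mathcal F$. ■

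So Corollary 1 is tight, for a prescribed ordering, up to a factor $(2e)^h$. The next example shows that neither a better ordering nor a larger power of $K$ can lower the exponent of $m$ in Theorem 3.

**Theorem 5.** *Fix $h,\ell\ge1$. For each $b\ge2$ there are a network with $h$ hidden neurons and $K=O(b)$ inputs, and $m=\Theta(b^\ell)$ rules passing LORE's test, such that every faithful merge, in every ordering, has at least $(b^\ell-1)^h$ nodes.*

*Proof:* Let $N=b^\ell-1$, and take $k=(h+1)\ell$ identical features. A value is a triple $(j,p,u)$ with $1\le j\le h$, $0\le p<\ell$ and $0\le u<b$. It adds $ub^p$ to neuron $j$ and nothing to the other neurons. A neuron fires when its total reaches $N$. Any $\ell$ features can thus send any integer in $[0,N]$ to a chosen neuron by listing its digits in base $b$.

A rule chooses a neuron $j$, an integer $t\in[0,N]$, and two disjoint lists of $\ell$ features. It makes one list send $t$ and the other send $N-t$ to neuron $j$, and it has class $\mathcal T$. All contributions are nonnegative, so the rule passes the test. There are between $b^\ell$ and $hk^{2\ell}b^\ell$ rules.

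Given an ordering, let its first $h\ell$ features send numbers $a_1,\dots,a_h\in[0,N-1]$ to the $h$ neurons. Take two of these $N^h$ assignments, with $a_j>a'_j$. Complete both by sending $N-a_j$ to neuron $j$. The first input lies in a rule of class $\mathcal T$. On the second no neuron fires, so a faithful merge cannot return $\mathcal T$. ■

Taking $\ell>C/\epsilon$ excludes any bound $O(m^{h-\epsilon}K^C)$ with constants $\epsilon>0$ and $C$.

Some dependence on $K$ is also necessary in Theorem 3, even for $h=k=2$. Let the values of $F_1$ be the subsets $S\subseteq\{1,\dots,m\}$, mapped to distinct vertices of a convex polygon. Let the values $r=1,\dots,m$ of $F_2$ translate this polygon to disjoint positions. Take the rules $\{S: r\in S\}\times\{r\}$ of class $\mathcal T$, and let $g$ be true exactly on their hulls. Then $f(S,r)=\mathcal T$ exactly when $r\in S$. A faithful merge that tests $F_1$ first needs $2^m$ nodes.

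Finally, we show that solidity cannot be dropped from Theorem 3. The use of an expander follows known lower bounds for compiling formulas [14].

**Theorem 6.** *For infinitely many $m$ there is a network with $5m/3$ binary features, two logistic hidden neurons and a first weight matrix of rank one, together with $m$ valid rules, such that every faithful merge, in every ordering, has $2^{\Omega(m)}$ nodes. Each rule fixes two features, and neither of them can be freed.*

*Proof:* There is a constant $\alpha>0$ such that, for all large even $n$, some 3-regular graph on $n$ vertices has at least $\alpha n$ edges leaving each set of $n/2$ vertices [15]. Number its $m=3n/2$ edges as $u_jv_j$. Introduce a binary feature $x_u$ for each vertex and a binary feature $y_j$ for each edge. Put

$$D=\sum_{j=1}^m4^j\,(x_{u_j}+x_{v_j}+y_j-1).$$

Each sum $x_{u_j}+x_{v_j}+y_j$ is a digit in base 4. Hence $D=0$ exactly when all these sums equal 1. Since $D$ is an integer, the output excitation

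$$\sigma(4D+2)-\sigma(4D-2)-\tfrac12$$

is nonnegative exactly when $D=0$.

For each edge take the rule that $x_{u_j}=x_{v_j}=1$ implies $\mathcal F$. It is valid. Every independent set $A$ of the graph gives an input $X^A$ of class $\mathcal T$: set $x$ to the indicator of $A$ and put $y_j=1-x_{u_j}-x_{v_j}$. Taking $A$ to be a single vertex shows that neither feature of a rule can be freed.

Cut the ordering just after $n/2$ vertex features. At least $\alpha n$ edges have one endpoint on each side of the cut. Each edge is within distance one of at most 12 other edges. A greedy choice therefore gives $\mu\ge\alpha n/13$ crossing edges that form an induced matching. Selecting one endpoint of each of them gives $2^\mu$ independent sets.

Let $A\ne A'$ be two of these sets. After possibly exchanging their names, some matching edge has its early endpoint in $A$ and its late endpoint in $A'$. Complete the prefixes of $X^A$ and $X^{A'}$ with the suffix of $X^{A'}$. The first input lies in the rule of that edge and must receive $\mathcal F$. The second is $X^{A'}$, which must not. So there are at least $2^\mu$ nodes. ■

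For the same network, Theorem 2 extends any $m$ valid rules of either class with width $O(m^3)$.

The same graphs also show that LORE's exact merge is exponential for a single neuron. Use only the features $x_u$, let the neuron fire when at least two of them are on, and take the indicators of the edges as samples. LORE derives the rules $x_{u_j}=x_{v_j}=1$, now with class $\mathcal T$. Its exact merge returns $\mathcal U$ on every independent set, so the argument above gives $2^{\Omega(m)}$ nodes in every ordering. Corollary 1 keeps the same rules with width $m+1$.

## IV. CONCLUSIONS

For a first layer of fixed rank, the exponential cost of LORE's merge comes from recording the exact union of the rules. Its rules can be kept in a polynomial diagram, even one that never contradicts the network.

Arbitrary valid rules behave differently. For the networks of Theorem 2 with a fixed number of neurons they still have polynomial extensions, but faithfulness can cost exponentially many nodes. This gives a precise form to the view of [1] that one should follow the network near the samples and allow departures elsewhere.

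Our results concern size and agreement with the rules. We have run no experiments and make no claim about accuracy on inputs outside the rules. The main open problem is the exponent for extensions of arbitrary valid rules. For one hidden layer of $H$ logistic neurons and a prescribed ordering, it lies between $H$ and $2^H-1$. We also do not know whether the factor $K^{O(h^2)}$ in Theorem 3 can be reduced to $K^{O(h)}$.

## APPENDIX: COMPUTATIONAL COMPLEXITY OF THE CONSTRUCTIONS

The constructions take the validity or solidity of the rules as given and do not verify it.

In Fig. 1, each $P[r,i]$ is the hull of at most $K\cdot B(m,d)$ points. For fixed $d$, and given the maps $A_{i,v}$, the procedure therefore uses polynomially many arithmetic operations and comparisons on real numbers. In Theorem 2 these maps involve exponentials of the weights, and we claim no bound on bit complexity there.

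For Corollary 1 with rational weights, use the full hulls $\sum_{j\le i}\operatorname{conv}w_j(R^r_j)$. Membership tests and lexmins are then linear programs. Each node is the image of a vertex of a polytope described by the original weights, so it has polynomial bit length. The running time is polynomial in the input length and $B(m,h)$.

For Theorem 3 with rational weights, choose the forms in $\Phi$ by cofactors. Take $\eta=1/(2Q)$, where $Q$ is a common denominator of the numbers $\varphi(w_i(v))$. Let the first point $y_i$ found of each type be its representative. Every $z_i$ is then a sum of $i$ weight vectors, and the running time is polynomial for fixed $h$.

## REFERENCES

[1] J. Chorowski and J. M. Zurada, "Extracting rules from neural networks as decision diagrams," *IEEE Trans. Neural Networks*, vol. 22, no. 12, 2011.

[2] R. E. Bryant, "Graph-based algorithms for Boolean function manipulation," *IEEE Trans. Computers*, vol. C-35, no. 8, pp. 677–691, 1986.

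[3] K. Hosaka, Y. Takenaga, T. Kaneda, and S. Yajima, "Size of ordered binary decision diagrams representing threshold functions," *Theoretical Computer Science*, vol. 180, pp. 47–60, 1997.

[4] H. Chan and A. Darwiche, "Reasoning about Bayesian network classifiers," in *Proc. UAI*, 2003.

[5] W. Shi, A. Shih, A. Darwiche, and A. Choi, "On tractable representations of binary neural networks," in *Proc. KR*, 2020. arXiv:2004.02082.

[6] R. Meka and D. Zuckerman, "Pseudorandom generators for polynomial threshold functions," in *Proc. STOC*, 2010.

[7] P. Gopalan, R. O'Donnell, Y. Wu, and D. Zuckerman, "Fooling functions of halfspaces under product distributions," in *Proc. CCC*, 2010. arXiv:1001.1593.

[8] P. Gopalan, A. Klivans, and R. Meka, "Polynomial-time approximation schemes for knapsack and related counting problems using branching programs," arXiv:1008.3187, 2010.

[9] A. Shih, A. Choi, and A. Darwiche, "A symbolic approach to explaining Bayesian network classifiers," in *Proc. IJCAI*, 2018.

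[10] J. Matoušek, *Lectures on Discrete Geometry*. Springer, 2002.

[11] P. L. Bartlett and R. C. Williamson, "The VC dimension and pseudodimension of two-layer neural networks with discrete inputs," *Neural Computation*, vol. 8, no. 3, 1996.

[12] L. Zhang, G. Naitzat, and L.-H. Lim, "Tropical geometry of deep neural networks," in *Proc. ICML*, 2018.

[13] B. Awerbuch and R. Kleinberg, "Online linear optimization and adaptive routing," *J. Computer and System Sciences*, vol. 74, no. 1, pp. 97–114, 2008.

[14] S. Bova and F. Slivovsky, "On compiling structured CNFs to OBDDs," *Theory of Computing Systems*, 2016, doi:10.1007/s00224-016-9715-z.

[15] B. Bollobás, "The isoperimetric number of random regular graphs," *European J. Combinatorics*, vol. 9, no. 3, pp. 241–244, 1988.
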